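# Krasnoselskii-Mann-type Iterations with Coefficients Summing to More Than One

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized Krasnoselskii-Mann iteration of Kanzow and Shehu, the coefficients of $x_n$ and $Tx_n$ sum to at most one. We study what happens if their sum exceeds one by a vanishing, nonsummable amount, so that the anchor repels the iterates. The coefficients are assumed to stay away from zero, and the errors to be summable. For every nonexpansive mapping on $\mathbb R^d$, $d\ge2$, with a fixed point, we prove that the iterates converge to a fixed point or tend to infinity, unless the anchor lies in an exceptional set of Hausdorff dimension at most $d-2$. This set depends only on the fixed point set, and the bound $d-2$ is attained. If the mapping has bounded range, the limit is a locally farthest fixed point for almost every anchor and an open dense set of errors. In infinite dimensions, we construct a firmly nonexpansive mapping with bounded range for which, whatever the anchor, the exact iteration with standard parameters fails to converge weakly from a nonempty open set of starting points.

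## 1 Introduction

Let $H$ be a real Hilbert space and $T:H\to H$ be a nonexpansive mapping whose fixed point set $F:=F(T)$ is nonempty. By a theorem of Reich [20], the Krasnoselskii-Mann iteration $x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n$ with $\lambda_n\in[0,1]$ converges weakly to a point of $F$ whenever $\sum_n\lambda_n(1-\lambda_n)=\infty$.

Kanzow and Shehu [18] dropped the requirement that the two coefficients add up to one. Their results cover the recursion
$$x_{n+1}:=\alpha_nx_n+\beta_nTx_n+\delta_nu+r_n,\qquad \delta_n:=1-\alpha_n-\beta_n\ge0, \tag{1}$$
where $\alpha_n,\beta_n\in[0,1]$, the vector $u$ is called the *anchor*, and the *residuals* $r_n$ satisfy $\sum_n\|r_n\|<\infty$. Suppose that $\liminf_n\alpha_n\beta_n>0$. If the deficit $\delta_n$ is summable, weak convergence is retained. If $\delta_n\to0$ and $\sum_n\delta_n=\infty$, the iterates converge strongly to the fixed point nearest to $u$. Quantitative versions have been obtained recently in [9, 10, 14]. All these papers assume $\alpha_n+\beta_n\le1$.

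We ask what happens on the other side of this threshold. We therefore consider the scheme
$$x_{n+1}:=\alpha_nx_n+\beta_nTx_n-\varepsilon_nu+r_n,\qquad \varepsilon_n:=\alpha_n+\beta_n-1\ge0, \tag{2}$$
again with $\alpha_n,\beta_n\in[0,1]$, and call $\varepsilon_n$ the *surplus*. For $u=0$, this is simply $x_{n+1}=\alpha_nx_n+\beta_nTx_n+r_n$. A summable surplus can be absorbed into the residual, so the case of interest is $\varepsilon_n\to0$, $\sum_n\varepsilon_n=\infty$. We are not aware of an earlier study of this case.

The anchor now pushes the iterates away. The candidates for a limit are the critical points for the problem of *maximizing* $\|x-u\|$ over $F$, that is, the elements of
$$\Sigma(u):=\{x\in F\mid \langle x-u,y-x\rangle\le0\ \ \forall y\in F\}. \tag{3}$$
This problem is nonconvex, and $\Sigma(u)$ can be complicated. For example, for a typical convex curve in the sense of Baire category, a typical point of the plane lies on uncountably many normals [1, 23]. We keep the remaining parameter conditions from [18] and obtain the following answer.

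- In $\mathbb R^d$, $d\ge2$, the iterates converge to a point of $\Sigma(u)$ or tend to infinity, provided that $u$ avoids a set $E(F)$ of Hausdorff dimension at most $d-2$. No smoothness, error bound, or semialgebraic structure is assumed. The number $d-2$ cannot be lowered.
- If, in addition, $T$ has bounded range, then for almost every anchor and an open dense set of residuals the limit is a locally farthest point of $F$ from $u$.
- In infinite dimensions, every anchor can be exceptional, even for weak convergence, zero residuals, and a mapping with bounded range whose fixed point set is a segment.

The main difficulty in the first statement is the exponent $d-2$. We obtain it from an entropy inequality for spheres that are tangent to a convex set at two points.

Section 2 collects some tools. The exceptional set is defined and estimated in Section 3. Section 4 contains the finite-dimensional convergence results and a comparison with related work. The infinite-dimensional counterexample is constructed in Section 5. Two applications follow in Section 6, and Section 7 lists what remains open.

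**Notation:** We write $P_C$ and $d_C$ for the projection onto and the distance from a nonempty, closed, and convex set $C$, and $B_R$ for the closed ball of radius $R$ around the origin. Hausdorff measure and dimension are denoted by $\mathcal H^s$ and $\dim_H$. The letters $C$ and $M$, when used for constants, may change their value from line to line.

## 2 Preliminaries

The following facts can be found in [2]. The set $F$ is closed and convex. A point $y\in C$ equals $P_Cx$ if and only if
$$\langle x-y,c-y\rangle\le0\quad\forall c\in C. \tag{4}$$
The mappings $P_C$, $I-P_C$, and $2P_C-I$ are nonexpansive, and
$$\|P_Cx-c\|^2\le\|x-c\|^2-d_C(x)^2\quad\forall c\in C. \tag{5}$$

With $\lambda_n:=\beta_n/(1+\varepsilon_n)$, the recursion (2) becomes
$$z_n:=(1-\lambda_n)x_n+\lambda_nTx_n,\qquad x_{n+1}=z_n+\varepsilon_n(z_n-u)+r_n. \tag{6}$$
The first half-step satisfies the usual inequality
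$$\|z_n-p\|^2\le\|x_n-p\|^2-\lambda_n(1-\lambda_n)\|x_n-Tx_n\|^2\quad\forall p\in F. \tag{7}$$

We need a special case of a lemma from [21].

**Lemma 2.1.** *Let $a_n\ge0$ and $a_{n+1}\le(1-\varepsilon_n)a_n+\varepsilon_n\xi_n$, where $\varepsilon_n\in[0,1]$, $\sum_n\varepsilon_n=\infty$, and $\xi_n\to0$. Then $a_n\to0$.*

The next two results come from geometric measure theory, see [11, 2.10.25] and [19, Thm. 8.8].

**Theorem 2.2.** *(Eilenberg) Let $f:\mathbb R^d\to\mathbb R^d$ be Lipschitz and $k,s\ge0$. Then there is a constant $C$ such that*
$$\int^*\mathcal H^k\big(A\cap f^{-1}(u)\big)\,d\mathcal H^s(u)\le C\,\mathcal H^{k+s}(A)\quad\forall A\subseteq\mathbb R^d.$$

**Theorem 2.3.** *(Frostman) A compact set $A\subseteq\mathbb R^d$ with $\dim_HA>s>0$ carries a Borel probability measure $\mu$ such that, for some constant $C$, $\mu(Q)\le C(\operatorname{diam}Q)^s$ for all Borel sets $Q$.*

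Finally, $\mathsf h(X)$ and $\mathsf h(X\mid Y)$ denote the entropy and conditional entropy, to base two, of random variables with finitely many values, see [4]. They are nonnegative and obey the chain rule, and further conditioning does not increase them. If $X$ takes at most $N$ values, then $\mathsf h(X)\le\log_2N$. If each value has probability at most $q$, then $\mathsf h(X)\ge-\log_2q$.

## 3 Exceptional Anchors

In this section, $F\subseteq\mathbb R^d$ is any nonempty, closed, and convex set, and $d\ge2$. Let $E(F)$ be the set of all $u\in\mathbb R^d$ with at least one of the following properties:

- (E1) The set $\{\|x-u\|\mid x\in\Sigma(u)\}$ contains an interval of positive length.
- (E2) The set $\Sigma(u)$ has a compact connected subset, with more than one point, on which $\|\cdot-u\|$ is constant.

Our estimate of $E(F)$ rests on the following lemma. A direct covering argument, with radius $\rho$ in $Z_1$ and radius $\sqrt\rho$ in $Z_2$, would only give the bound $3k/2$.

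**Lemma 3.1.** *Let $k\ge0$, and let $Z_1,Z_2\subseteq\mathbb R^d$ each meet at most $C2^{kn}$ dyadic cubes of side $2^{-n}$, for every $n\ge1$. Let $W\subseteq Z_1\times Z_2\times\mathbb R^d$ be compact. Suppose that any two elements $(v_1,v_2,u)$ and $(v_1',v_2',u')$ of $W$ satisfy*
$$\|u-u'\|\le C\min\{\Delta_1+\Delta_2^2,\ \Delta_1^2+\Delta_2\},\qquad \Delta_j:=\|v_j-v_j'\|. \tag{8}$$
*Then the projection $A$ of $W$ onto the third factor satisfies $\dim_HA\le k$.*

*Proof.* Suppose that $\dim_HA>s>k$. Let $U$ be a random point of $A$ distributed according to the measure from Theorem 2.3. Choose $(X,Y)$ as a Borel function of $U$ such that $(X,Y,U)\in W$, for instance the lexicographically smallest choice. Let $X_n,Y_n,U_n$ be the half-open dyadic cubes of side $2^{-n}$ containing $X,Y,U$. Then
$$\mathsf h(U_n)\ge sn-C,\qquad \mathsf h(X_n)\le kn+C,\qquad \mathsf h(Y_n)\le kn+C.$$
By (8), each of the pairs $(X_{2n},Y_n)$ and $(X_n,Y_{2n})$ confines $U$ to a set of diameter at most $C2^{-2n}$. Hence
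$$\mathsf h(U_{2n}\mid X_{2n},Y_n)\le C,\qquad \mathsf h(U_{2n}\mid X_n,Y_{2n})\le C.$$

Put $a_n:=\mathsf h(U_n\mid X_n)$ and $b_n:=\mathsf h(U_n\mid Y_n)$. Since $X_{2n}$ determines $X_n$, the chain rule yields
$$\begin{aligned}
a_{2n}&\le\mathsf h(U_n\mid X_{2n})+\mathsf h(Y_n\mid U_n,X_{2n})+\mathsf h(U_{2n}\mid Y_n,U_n,X_{2n})\\
&\le a_n+\mathsf h(Y_n\mid U_n)+C\\
&=a_n+b_n+\mathsf h(Y_n)-\mathsf h(U_n)+C\\
&\le a_n+b_n-(s-k)n+C.
\end{aligned}$$
By symmetry, the same bound holds for $b_{2n}$. The nonnegative numbers $c_n:=(a_n+b_n)/n$ therefore satisfy
$$c_{2n}\le c_n-(s-k)+C/n.$$
Summing over $n=1,2,4,\ldots$ gives $c_{2^j}\to-\infty$, a contradiction. □

**Theorem 3.2.** *Let $F\subseteq\mathbb R^d$, $d\ge2$, be nonempty, closed, and convex. Then $\dim_HE(F)\le d-2$.*

*Proof.* The first step deals with (E1), the other two with (E2).

*Step 1: The anchors with property (E1) form a set of dimension at most $d-2$.* If $x\in\Sigma(u)$, then $P_F(2x-u)=x$ by (4). With the nonexpansive mapping $f:=2P_F-I$, this shows that
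$$2\Sigma(u)-u\subseteq f^{-1}(u). \tag{9}$$
Let $s>d-2$. Since $\mathcal H^{2+s}(\mathbb R^d)=0$, Theorem 2.2 gives $\mathcal H^2(\Sigma(u))=0$ for $\mathcal H^s$-almost every $u$. For $x,x'\in\Sigma(u)$, we have
$$\|x'-u\|^2-\|x-u\|^2=\|x'-x\|^2+2\langle x-u,x'-x\rangle\le\|x'-x\|^2,$$
and likewise with $x$ and $x'$ interchanged. Thus $\|\cdot-u\|^2$ maps a subset of $\Sigma(u)$ of diameter $\rho$ to a set of diameter at most $\rho^2$. If $\mathcal H^2(\Sigma(u))=0$, the image of $\Sigma(u)$ therefore has Lebesgue measure zero, and (E1) fails.

*Step 2: Reduction of (E2) to two slices.* Consider the convex set $F_1:=\{v\mid d_F(v)\le1\}$ and its boundary $\Gamma=\{v\mid d_F(v)=1\}$. For $v\in\Gamma$, put $\nu(v):=v-P_Fv$. This is a unit vector, and $\nu$ is nonexpansive. By (4), $\langle\nu(v),v'-v\rangle\le0$ for all $v,v'\in\Gamma$. Using this at both points, we obtain
$$0\le\langle\nu(v),v-v'\rangle\le\langle\nu(v)-\nu(v'),v-v'\rangle\le\|v-v'\|^2. \tag{10}$$

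Let $u$ satisfy (E2), with a set $S\subseteq\Sigma(u)$ on which $\|\cdot-u\|=t>0$. Then $\hat S:=\{x+(x-u)/t\mid x\in S\}$ is a compact connected subset of $\Gamma$ with more than one point, and
$$u=v-(1+t)\nu(v)\quad\forall v\in\hat S.$$
Some coordinate, say the $i$-th, is not constant on $\hat S$. Choose rational numbers $q_1<q_2$ in the interior of its range, and an integer $R\ge1+t$ with $\hat S\subseteq B_R$. Let $\Pi_j$ be the hyperplane on which the $i$-th coordinate equals $q_j$, and put $Z_j:=\Gamma\cap\Pi_j\cap B_R$. Then $\hat S$ meets both $Z_1$ and $Z_2$.

The hyperplane $\Pi_j$ strictly separates two points of $F_1$, so it meets the interior of $F_1$. Consequently, $\Gamma\cap\Pi_j$ is the relative boundary of a $(d-1)$-dimensional convex set. It is thus locally a Lipschitz graph over $\mathbb R^{d-2}$, and has at most two points if $d=2$. It follows that $Z_j$ meets at most $C2^{(d-2)n}$ dyadic cubes of side $2^{-n}$.

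Define the compact set
$$W:=\big\{(v_1,v_2,w)\in Z_1\times Z_2\times\mathbb R^d\ \big|\ w=v_1-\tau\nu(v_1)=v_2-\tau\nu(v_2)\text{ for some }\tau\in[1,R]\big\}.$$
Our anchor $u$ lies in the projection of $W$ onto the third factor. Only countably many quadruples $(i,q_1,q_2,R)$ occur. By Lemma 3.1, it therefore suffices to verify (8) for each of the corresponding sets $W$.

*Step 3: Verification of (8).* Take $(v_1,v_2,u),(v_1',v_2',u')\in W$ with radii $\tau,\tau'$, and write $\nu_j:=\nu(v_j)$, $\nu_j':=\nu(v_j')$. For $j=1,2$, we have
$$e_j:=(v_j-v_j')-\tau'(\nu_j-\nu_j')=(u-u')+(\tau-\tau')\nu_j.$$
The first expression, together with (10) and $\langle\nu_j-\nu_j',\nu_j\rangle=\frac12\|\nu_j-\nu_j'\|^2$, gives
$$\|e_j\|\le(1+R)\Delta_j,\qquad|\langle e_j,\nu_j\rangle|\le(1+R)\Delta_j^2.$$
The second expression gives
$$\langle e_2-e_1,\nu_2\rangle=\tfrac12(\tau-\tau')\|\nu_1-\nu_2\|^2,$$
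where $\|\nu_1-\nu_2\|=\|v_1-v_2\|/\tau\ge(q_2-q_1)/R$. Hence $|\tau-\tau'|\le C(\Delta_1+\Delta_2^2)$, and
$$\|u-u'\|\le\|e_1\|+|\tau-\tau'|\le C(\Delta_1+\Delta_2^2).$$
Interchanging the two indices yields (8). □

## 4 Convergence in Finite Dimensions

We can now prove the main result. Its parameter conditions are those quoted for (1), with the sign of $\delta_n$ reversed.

**Theorem 4.1.** *Let $T:\mathbb R^d\to\mathbb R^d$, $d\ge2$, be nonexpansive with nonempty fixed point set $F$. Let $u$ lie outside the set $E(F)$, which has Hausdorff dimension at most $d-2$. Let $\{x_n\}$ be generated by (2) from any $x_1\in\mathbb R^d$, and assume that*

*(a) $\lim_{n\to\infty}\varepsilon_n=0$ and $\sum_{n=1}^\infty\varepsilon_n=\infty$;*

*(b) $\liminf_{n\to\infty}\alpha_n\beta_n>0$;*

*(c) $\sum_{n=1}^\infty\|r_n\|<\infty$.*

*Then either $\|x_n\|\to\infty$, or $\{x_n\}$ converges to a point of $\Sigma(u)\subseteq F$. If $T$ has bounded range, the second alternative holds.*

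*Proof.* Replacing $x_n$ by $x_n-u$ and $T$ by $T(\cdot+u)-u$, we may assume that $u=0$. By (b), there is $c>0$ with $\lambda_n(1-\lambda_n)\ge c$ for all large $n$. Conditions (a) and (b) also give $\limsup_n\alpha_n<1$. If $T$ has bounded range, the inequality
$$\|x_{n+1}\|\le\alpha_n\|x_n\|+\sup_x\|Tx\|+\|r_n\| \tag{11}$$
therefore shows that $\{x_n\}$ is bounded. It remains to prove convergence under the assumption $\liminf_n\|x_n\|<\infty$.

*Step 1: The sequence is bounded, and $d_F(x_n)\to0$.* For any $R,\eta>0$, there is $\theta>0$ such that, for all large $n$,
$$\|x_n\|\le R\quad\Longrightarrow\quad d_F(x_{n+1})\le\max\{\eta,\ d_F(x_n)-\theta\}. \tag{12}$$
Indeed, (7) gives $d_F(z_n)^2\le d_F(x_n)^2-c\|x_n-Tx_n\|^2$. The function $\|x-Tx\|$ is bounded away from zero on the compact set $\{x\in B_R\mid d_F(x)\ge\eta/2\}$. Moreover, $\|x_{n+1}-z_n\|\le M\varepsilon_n+\|r_n\|\to0$ when $x_n\in B_R$. This proves (12), which shows that boundedness implies $d_F(x_n)\to0$.

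To prove boundedness, fix $p\in F$. We have
$$\|x_{n+1}-p\|\le(1+\varepsilon_n)\|x_n-p\|+\varepsilon_n\|p\|+\|r_n\|.$$
Hence some ball contains arbitrarily long and arbitrarily late blocks of consecutive iterates. By (12), $d_F(x_n)\le1$ for infinitely many $n$.

Let $e$ be a unit recession direction of $F$. Letting $t\to\infty$ in $\|Tx-p-te\|\le\|x-p-te\|$ gives $\langle Tx-x,e\rangle\ge0$ for all $x$. Thus
$$\langle x_{n+1},e\rangle\ge(1+\varepsilon_n)\langle x_n,e\rangle-\|r_n\|.$$
Choose $N$ with $\sum_{n\ge N}\|r_n\|\le1$. If $\langle x_m,e\rangle\ge2$ for some $m\ge N$, induction gives $\langle x_n,e\rangle\ge2+\sum_{i=m}^{n-1}(\varepsilon_i-\|r_i\|)\to\infty$, contrary to our assumption. So $\langle x_n,e\rangle\le2$ for all $n\ge N$ and all such $e$.

The closed convex set
$$Q:=\{x\mid d_F(x)\le1,\ \langle x,e\rangle\le2\text{ for all unit recession directions }e\text{ of }F\}$$
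has no nonzero recession direction and is therefore bounded. It contains infinitely many iterates. By (12) with $\eta=1$, $x_n\in Q$ implies $x_{n+1}\in Q$ for large $n$. Hence $\{x_n\}$ is bounded.

*Step 2: A descent inequality.* Define the continuous functions
$$V(x):=\min_{y\in F}\Big\{\|x-y\|^2-\tfrac12\|y\|^2\Big\},\qquad g(x):=\|x-P_F(2x)\|^2.$$
The expression in braces equals $\frac12\|y-2x\|^2-\|x\|^2$, so the minimum is attained at $y=P_F(2x)$. By (4), the zero set of $g$ is $\Sigma(0)$. On this set, $V(x)=-\frac12\|x\|^2$.

Suppose that all iterates lie in $B_R$, where $B_R\cap F\ne\emptyset$. We claim that there are $M$, $n_0$, and numbers $\omega_n\to0$ such that
$$V(x_{n+1})\le V(x_n)-\varepsilon_n\big(2g(x_n)-\omega_n\big)+M\|r_n\|\quad\forall n\ge n_0. \tag{13}$$
They depend only on $R$, $T$, and the coefficients.

Let $y_n:=P_F(2x_n)$. Since $\langle2x_n-y_n,P_Fx_n-y_n\rangle\le0$, we have
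$$\langle x_n,x_n-y_n\rangle=\langle2x_n-y_n,x_n-y_n\rangle-g(x_n)\le Md_F(x_n)-g(x_n).$$
As $\|z_n-x_n\|\le2d_F(x_n)$, the same bound holds for $\langle z_n,z_n-y_n\rangle$ with a larger $M$. Using $y_n$ as a competitor in the definition of $V(x_{n+1})$, and then (6) and (7), we get
$$\begin{aligned}
V(x_{n+1})-V(x_n)&\le\|x_{n+1}-y_n\|^2-\|x_n-y_n\|^2\\
&\le-c\|x_n-Tx_n\|^2+M\varepsilon_nd_F(x_n)-2\varepsilon_ng(x_n)+M\varepsilon_n^2+M\|r_n\|.
\end{aligned}$$
Thus (13) holds with
$$\omega_n:=M\varepsilon_n+M\sup\{d_F(x)\mid x\in B_R,\ c\|x-Tx\|^2\le M\varepsilon_nd_F(x)\}.$$
Compactness of $B_R$ implies $\omega_n\to0$.

*Step 3: The values $V(x_n)$ converge.* We show that for all $a<b$ there are $N$ and $\zeta>0$ such that
$$m\ge N,\quad V(x_m)\le a,\quad\sum_{n\ge m}\|r_n\|\le\zeta\qquad\Longrightarrow\qquad V(x_n)\le b\quad\forall n\ge m. \tag{14}$$
Here $N$ and $\zeta$ depend only on $a,b,R,T$, and the coefficients.

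Since (E1) fails, the compact set $V(\Sigma(0)\cap B_R)$ has empty interior. Choose an interval $[a',a'+2\delta]\subseteq[a,b]$, $\delta>0$, that is disjoint from it. There is $\theta>0$ with $g\ge\theta$ on $\{x\in B_R\mid a'\le V(x)\le a'+2\delta\}$. Put $\zeta:=\delta/M$, and take $N\ge n_0$ with $\omega_n\le\min\{\theta,\delta\}$ for $n\ge N$.

For such $n$, (13) shows that $V(x_n)\le a'$ implies $V(x_{n+1})\le a'+\delta+M\|r_n\|$. It also shows that $a'\le V(x_n)\le a'+2\delta$ implies $V(x_{n+1})\le V(x_n)+M\|r_n\|$. By induction,
$$V(x_n)\le a'+\delta+M\sum_{i=m}^{n-1}\|r_i\|\le a'+2\delta\quad\forall n\ge m,$$
which proves (14). In particular, there are no $a,b$ with $\liminf_nV(x_n)<a<b<\limsup_nV(x_n)$.

*Step 4: The iterates converge.* Let $p$ be a cluster point. By Step 1, $p\in F$, so
$$\|x_{n+1}-p\|\le\|x_n-p\|+M\varepsilon_n+\|r_n\|.$$
Suppose that $g(p)>0$, and choose $\rho,\theta>0$ with $g(x)\ge\theta$ whenever $\|x-p\|\le3\rho$. Take a large $m$ with $\|x_m-p\|\le\rho$, and let $m'>m$ be the first index with $M\sum_{n=m}^{m'-1}\varepsilon_n\ge\rho$. Then $\|x_n-p\|\le3\rho$ for $m\le n<m'$, and (13) gives
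$$V(x_{m'})\le V(x_m)-\theta\rho/M+M\sum_{n\ge m}\|r_n\|.$$
Since $m$ can be arbitrarily large, this contradicts Step 3.

All cluster points therefore lie in $\Sigma(0)$. By Step 3, they all have the same norm. Since $\{x_n\}$ is bounded and $\|x_{n+1}-x_n\|\to0$, they form a compact connected set. As (E2) fails, this set is a singleton. □

The first alternative does occur, for example for $T=I$, $r_n=0$, and $x_1\ne u$. The next example shows that the bound $d-2$ is attained, even without residuals.

**Example 4.2.** Identify $\mathbb R^2$ with $\mathbb C$, and put $\vartheta(\rho):=\int_1^\rho\sqrt{1-s^{-2}}\,ds$. Define $T_0x:=x$ for $|x|\le1$ and
$$T_0(\rho e^{i\theta}):=e^{i(\theta+\vartheta(\rho))}\quad\text{for }\rho\ge1.$$
This mapping is continuous. Outside the unit disc, its derivative has norm $(\rho^{-2}+\vartheta'(\rho)^2)^{1/2}=1$. Hence $T_0$ is nonexpansive. Both its range and its fixed point set are the closed unit disc.

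Take $u=0$, $r_n=0$, $\varepsilon_n=n^{-1/2}$, $\alpha_n=\beta_n=(1+\varepsilon_n)/2$, and $x_1\ne0$. Inside the disc, $x_{n+1}=(1+\varepsilon_n)x_n$, so some iterate has modulus at least one. If $x_n=\rho_ne^{i\theta_n}$ with $\rho_n\ge1$, then
$$x_{n+1}=\tfrac12(1+\varepsilon_n)e^{i\theta_n}\big(\rho_n+e^{i\vartheta(\rho_n)}\big).$$
Since $1-\cos\vartheta(\rho)\le\vartheta(\rho)\le\rho-1$, the last factor has real part at least two. Thus
$$1+\varepsilon_n\le\rho_{n+1}\le\tfrac12(1+\varepsilon_n)(\rho_n+1),$$
and $\rho_n\to1$. The increments $\theta_{n+1}-\theta_n=\arg(\rho_n+e^{i\vartheta(\rho_n)})$ are asymptotic to $\vartheta(\rho_n)/2$, so they tend to zero. Their sum diverges, because $\vartheta(\rho_{n+1})\ge\vartheta(1+\varepsilon_n)\sim\frac{2\sqrt2}{3}n^{-3/4}$. Every point of the unit circle is therefore a cluster point.

On $\mathbb R^d=\mathbb C\times\mathbb R^{d-2}$, take $T(x,y):=(T_0x,0)$ and a starting point with nonzero first component. For every anchor in $\{0\}\times\mathbb R^{d-2}$, the iterates are bounded and do not converge. ◊

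We next examine which critical points are selected. Call $p\in F$ a *locally farthest point* if it is a strict local maximizer of $\|\cdot-u\|$ on $F$. Such a point is an exposed point of $F$. Indeed, $\langle p-u,y-p\rangle<0$ holds for all $y\in F\setminus\{p\}$ near $p$, and then for all $y\in F\setminus\{p\}$ by convexity.

**Theorem 4.3.** *Let $T:\mathbb R^d\to\mathbb R^d$, $d\ge2$, be nonexpansive with bounded range. Then the following holds for Lebesgue almost every $u$. For every $x_1$ and all coefficients satisfying (a) and (b) of Theorem 4.1, there is an open dense set of residuals $r=\{r_n\}\in\ell^1(\mathbb R^d)$ for which (2) converges to a locally farthest point of $F$.*

*Proof.* The set $F$ is bounded, and it is nonempty by Brouwer's theorem. By (9) and Theorem 2.2 with $k=0$, $s=d$, the set $\Sigma(u)$ is finite for almost every $u$. Fix such an anchor, which is not in $E(F)$, and translate it to the origin. By Theorem 4.1, the function $v(r):=\lim_nV(x_n)$ is defined on all of $\ell^1(\mathbb R^d)$ and takes finitely many values.

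We first show that $v$ is upper semicontinuous. Fix $r$, and let $b>a>v(r)$. By (11), the iterates belonging to all $r'$ with $\|r'-r\|_1\le1$ lie in a common ball. So (14) applies to all of them with the same $N$ and $\zeta$. Choose $m\ge N$ with $V(x_m)<a$ and $\sum_{n\ge m}\|r_n\|<\zeta$. Both inequalities persist for $r'$ near $r$, and they imply $v(r')\le b$.

In any nonempty open set, take a point at which $v$ is smallest. Since $v$ is upper semicontinuous and has finite range, it is constant near this point. The set on which $v$ is locally constant is therefore open and dense.

Let $r$ belong to this set, and let $p$ be the corresponding limit. If $p$ is not a local maximizer of the norm on $F$, there are $q\in F$ arbitrarily close to $p$ with
$$V(q)\le-\tfrac12\|q\|^2<-\tfrac12\|p\|^2=v(r).$$
For large $m$, add $q-x_m$ to $r_{m-1}$. This gives residuals $r'$ arbitrarily close to $r$ whose $m$-th iterate is $q$. Applying (14) with $a=V(q)<b<v(r)$ yields $v(r')<v(r)$, a contradiction. So $p$ is a local maximizer. It is strict because all local maximizers belong to the finite set $\Sigma(0)$. □

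For piecewise affine mappings, an extreme point is reached without residuals and without excluding any anchor. Here $T$ is called *piecewise affine* if $\mathbb R^d$ is a finite union of closed polyhedra on each of which $T$ is affine.

**Theorem 4.4.** *Let $T:\mathbb R^d\to\mathbb R^d$, $d\ge2$, be nonexpansive and piecewise affine with bounded range. Assume (a) and (b) of Theorem 4.1, and let $r_n=0$ and $\alpha_n>\beta_n$ for all $n$. Then, for every $u$ and almost every $x_1$, the iteration (2) converges to a vertex of the polytope $F$.*

*Proof.* The set $F$ is a nonempty, bounded, convex, finite union of polyhedra, hence a polytope. A point of $\Sigma(u)$ in the relative interior of a face is the projection of $u$ onto the affine hull of that face. So $\Sigma(u)$ is finite, and $x_n\to p\in F$ by Theorem 4.1.

For each face of positive dimension, fix a unit vector parallel to it. Suppose that $p$ lies in the relative interior of such a face, with vector $e$. For small $h$, we have $T(p+h)=p+L(h)$, where $L$ is positively homogeneous and nonexpansive, and $L(te)=te$ for all $t\in\mathbb R$. Letting $t\to\pm\infty$ in $\|L(h)-te\|\le\|h-te\|$ gives $\langle L(h)-h,e\rangle=0$. For large $n$, it follows that
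$$\langle x_{n+1}-u,e\rangle=(1+\varepsilon_n)\langle x_n-u,e\rangle.$$
Since $\prod_n(1+\varepsilon_n)=\infty$, we must have $\langle x_N-u,e\rangle=0$ for some $N$.

Any two sequences generated by (2) satisfy $\|x_{n+1}-x_{n+1}'\|\ge(\alpha_n-\beta_n)\|x_n-x_n'\|$. Hence $x_1\mapsto x_N$ has a Lipschitz inverse on its range, and the preimage of a hyperplane is a null set. There are only countably many pairs $(N,e)$, which proves the claim. □

**Remark 4.5.** (a) In the form (6), the iteration is a hybrid steepest descent method [22] for the concave function $-\frac12\|x-u\|^2$. The theory in [22] requires a strongly monotone gradient. Iiduka [17] admits nonmonotone operators, but imposes additional hypotheses on the generated sequence.

(b) The function $V$ is a Moreau envelope, used here in the way of Davis and Drusvyatskiy [5]. Steps 3 and 4 adapt an argument known from stochastic approximation [3, 6], which shows that cluster points are critical when the critical values have empty interior. Theorem 3.2 supplies this hypothesis for an arbitrary convex set. It also gives convergence of the whole sequence.

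(c) Moving the anchor perturbs the objective by a linear function. Generic linear perturbations of semialgebraic problems are well understood [8]. For convex bodies, the finiteness of the number of normals through almost every point is classical, see the survey [7]. That fact, which we used in Theorem 4.3, yields only an exceptional set of measure zero. We have not found the dimension bound of Theorem 3.2, or Lemma 3.1, in the literature. ◊

## 5 Failure of Weak Convergence

A nonsummable deficit in (1) improves weak convergence to strong convergence. We now show that a nonsummable surplus can destroy weak convergence. The fixed point set in our example is a segment, so $\Sigma(u)$ has at most three points and no anchor satisfies (E1) or (E2).

As in the counterexamples of Genel and Lindenstrauss [15] and Hundal [16], the iterates follow a path without strong cluster points. In our case, the surplus holds them close to this path while one coordinate oscillates.

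**Theorem 5.1.** *There are a separable Hilbert space $H$ and a firmly nonexpansive mapping $T:H\to H$ with bounded range, whose fixed point set is a line segment, with the following property. Let*
$$q\in(0,1],\qquad\varepsilon_n=n^{-q},\qquad\alpha_n=\beta_n=(1+\varepsilon_n)/2,\qquad r_n=0.$$
*Then, for every $u\in H$, there is a nonempty open set of starting points for which the sequence generated by (2) does not converge weakly.*

*Proof. Step 1: Construction of $T$.* Let $H:=\mathbb R\oplus L^2(\mathbb N\times\mathbb R)$. Fix a smooth function $\psi$ with support in $[0,1]$ and $\|\psi\|_2=1$. Let $\psi_{m,t}\in L^2(\mathbb N\times\mathbb R)$ equal $\psi(\cdot-t)$ on the $m$-th copy of $\mathbb R$ and zero on the others. Two such functions $\psi_{m,t},\psi_{k,s}$ are orthogonal if $k\ne m$ or $|s-t|\ge1$. Distinct translates of $\psi$ are different, and their difference quotients tend to $-\psi'\ne0$ in $L^2$. So there is $\kappa\in(0,1]$ with
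$$1-\langle\psi_{m,t},\psi_{m,s}\rangle=\tfrac12\|\psi_{m,t}-\psi_{m,s}\|^2\ge\kappa\min\{(s-t)^2,1\}. \tag{15}$$

For $m\ge1$ and $t\ge1$, define
$$\phi_m(t):=(-1)^m\Big(1-\frac{\sin^2(\ln t)}m\Big),\qquad\gamma_m(t):=\big(\phi_m(t),\psi_{m,t}\big).$$
Then $\|\gamma_m(t)\|\le\sqrt2$ and $|\phi_m'(t)|\le1/t$. Moreover, $\|\gamma_m'\|$ and $\|\gamma_m''\|$ are bounded by a constant $L\ge1$ independent of $m$. Put
$$K(\tau):=\overline{\operatorname{conv}}\{\gamma_m(t)\mid m\ge1,\ t\ge\tau\}.$$
These sets decrease in $\tau$, and
$$d_{K(\tau)}\le d_{K(\tau')}+L(\tau-\tau')\quad\text{for }1\le\tau'\le\tau. \tag{16}$$
Their intersection is $[-1,1]\times\{0\}$. Indeed, the second component of any point of $K(\tau)$ is supported in $\mathbb N\times[\tau,\infty)$, and $\gamma_m(e^{j\pi})$ converges weakly to $((-1)^m,0)$ as $j\to\infty$.

Now let
$$T:=\sum_{j=1}^\infty w_jP_{K(t_j)},\qquad w_j:=\frac1{j(j+1)},\qquad t_j:=1+\ln\ln\ln(j+15).$$
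As a convex combination of projections, $T$ is firmly nonexpansive, and its range is bounded. For $p\in[-1,1]\times\{0\}$, (5) gives $\|Tx-p\|^2\le\|x-p\|^2-\sum_jw_jd_{K(t_j)}(x)^2$. Hence $F(T)=[-1,1]\times\{0\}$.

*Step 2: An approximate normal inequality.* Fix $u=(u_0,\tilde u)$. Choose $m\ge2(1+|u_0|)$ such that $\sigma:=(-1)^m$ satisfies $\sigma u_0\le0$. Write $\gamma:=\gamma_m$ and $\mu:=\kappa/(8L)$, and put
$$\chi(\tau):=2\|\tilde u\,\mathbf 1_{\mathbb N\times[\tau,\infty)}\|+(1+|u_0|)/\tau,$$
so that $\chi(\tau)\to0$ as $\tau\to\infty$. Let $t\ge\tau\ge1$, and let $v\in H$ satisfy $\|v\|\le1$ and $(s-t)\langle v,\gamma'(t)\rangle\le0$ for all $s\ge\tau$. We claim that
$$\langle\gamma(t)-u+\mu v,\ y-\gamma(t)\rangle\le\chi(\tau)\quad\forall y\in K(\tau). \tag{17}$$

It suffices to consider $y=\gamma_k(s)$ with $s\ge\tau$. The contribution of $\tilde u$ is at most the first term of $\chi(\tau)$. The rest is the sum of
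$$A_1:=(\phi_m(t)-u_0)(\phi_k(s)-\phi_m(t)),\qquad A_2:=\langle\psi_{m,t},\psi_{k,s}\rangle-1,\qquad A_3:=\mu\langle v,y-\gamma(t)\rangle.$$

Suppose first that $k\ne m$ or $|s-t|\ge1$. Then $A_2=-1$ and $A_3\le2\sqrt2\mu\le\frac12$. Furthermore, $0\le\sigma(\phi_m(t)-u_0)\le1+|u_0|$ and $\sigma(\phi_k(s)-\phi_m(t))\le1/m$. So $A_1\le\frac12$, and the sum is nonpositive.

Otherwise, (15) gives $A_2\le-\kappa(s-t)^2$, and Taylor's formula gives $A_3\le\frac12\mu L(s-t)^2$. Thus $A_2+A_3\le0$, while $A_1\le(1+|u_0|)/\tau$. This proves (17).

*Step 3: The curve $\gamma$ attracts nearby iterates.* Put $\tau_n:=t_{n^2}$ and $k_n:=\lceil n^{q/4}\rceil\le n^2$. Our choices give
$$\tau_n\to\infty,\qquad\tau_{n+1}-\tau_n=o(\varepsilon_n),\qquad\tau_n-t_{k_n}\to0,\qquad\varepsilon_n/w_{k_n}\to0. \tag{18}$$
Let $\rho_n$ be the distance from $x_n$ to $\gamma([\tau_n,\infty))$, and suppose that $\rho_n\le\mu/2$. Under this assumption, all constants and $o$-terms below are independent of $x_n$.

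Points of $\gamma$ whose parameters differ by at least one are at least $\sqrt2$ apart. Hence the distance $\rho_n$ is attained at some $c_n=\gamma(s_n)$ with $s_n\ge\tau_n$. Put $v:=(x_n-c_n)/\rho_n$, or $v:=0$ if $\rho_n=0$. By minimality, $v$ satisfies the hypothesis of Step 2 with $t=s_n$ and $\tau=\tau_n$. Apply (17) to $y=P_{K(\tau_n)}x_n$, and use (16) and (18). With $D_n:=d_{K(t_{k_n})}(x_n)$, we obtain
$$\langle x_n-u,x_n-c_n\rangle\le\rho_n^2-\mu\rho_n+MD_n+o(1)\le-\rho_n^2+MD_n+o(1). \tag{19}$$

We have $c_n\in K(t_j)$ for $j\le n^2$, and $\sum_{j>n^2}w_j\le n^{-2}$. So (5) yields
$$\|Tx_n-c_n\|^2\le\rho_n^2-w_{k_n}D_n^2+8n^{-2}.$$
For $z_n=(x_n+Tx_n)/2$ and $e_n:=\|z_n-x_n\|$, the parallelogram law then gives
$$\|z_n-c_n\|^2\le\rho_n^2-\tfrac12w_{k_n}D_n^2-e_n^2+4n^{-2}.$$
Replacing $x_n$ by $z_n$ on the left of (19) changes it by at most $Me_n$. Since $x_{n+1}=z_n+\varepsilon_n(z_n-u)$, we arrive at
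$$\|x_{n+1}-c_n\|^2\le(1-2\varepsilon_n)\rho_n^2+\big(M\varepsilon_nD_n-\tfrac12w_{k_n}D_n^2\big)+\big(M\varepsilon_ne_n-e_n^2\big)+o(\varepsilon_n). \tag{20}$$
The second and third terms are at most $M^2\varepsilon_n^2/(2w_{k_n})$ and $M^2\varepsilon_n^2/4$, respectively. By (18), both bounds are $o(\varepsilon_n)$. Also, $\rho_{n+1}\le\|x_{n+1}-c_n\|+L(\tau_{n+1}-\tau_n)$. Therefore
$$\rho_n\le\mu/2\quad\Longrightarrow\quad\rho_{n+1}^2\le(1-\varepsilon_n)\rho_n^2+\varepsilon_n\xi_n,$$
where $\xi_n\to0$ does not depend on the starting point. Choose $N$ with $\xi_n\le\mu^2/4$ for all $n\ge N$. If $\rho_N<\mu/2$, then $\rho_n\le\mu/2$ for all $n\ge N$, and $\rho_n\to0$ by Lemma 2.1.

*Step 4: Conclusion.* The mapping $T$ is continuous and monotone, so $I+T$ is surjective by Minty's theorem [2]. Hence $x_1\mapsto x_N$ is continuous and surjective. The starting points with $\rho_N<\mu/2$ thus form a nonempty open set.

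For such a starting point, $\|x_n-\gamma(s_n)\|\to0$ and $s_n\to\infty$. By (20), $\|c_{n+1}-c_n\|\to0$, so $s_{n+1}-s_n\to0$ by (15). It follows that both $0$ and $1$ are cluster values of $\sin^2(\ln s_n)$. The first coordinate of $x_n$ therefore has the two cluster values $\sigma$ and $\sigma(1-1/m)$, and $\{x_n\}$ is not weakly convergent. □

## 6 Applications

### 6.1 Application to the Alternating Projection Method

Let $A,B\subseteq\mathbb R^d$, $d\ge2$, be closed and convex, with $A$ bounded and $A\cap B\ne\emptyset$. Adding a surplus to the inexact alternating projection method from [18] gives
$$x_{n+1}:=\alpha_nx_n+\beta_n\big(P_A(P_Bx_n+b_n)+a_n\big)-\varepsilon_nu, \tag{21}$$
where $a_n$ and $b_n$ are the errors in the two projections.

**Corollary 6.1.** *Assume (a) and (b) of Theorem 4.1, and let $\sum_n\beta_n(\|a_n\|+\|b_n\|)<\infty$. For every $u$ outside a set of Hausdorff dimension at most $d-2$ that depends only on $A\cap B$, the iteration (21) converges to a point of $A\cap B$. If $A$ and $B$ are polyhedra, $a_n=b_n=0$, and $\alpha_n>\beta_n$ for all $n$, then it converges to a vertex of $A\cap B$ for every $u$ and almost every $x_1$.*

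*Proof.* The mapping $T:=P_AP_B$ is nonexpansive, has bounded range, and satisfies $F(T)=A\cap B$. The recursion (21) has the form (2) with $\|r_n\|\le\beta_n(\|a_n\|+\|b_n\|)$, so Theorem 4.1 applies. Projections onto polyhedra and their compositions are piecewise affine, so the second claim follows from Theorem 4.4. □

### 6.2 Application to Iterated Linear Optimization

Theorem 3.2 is also useful for methods that maximize the distance by accessing the convex set directly, such as those in [12, 13]. Let $F\subseteq\mathbb R^d$, $d\ge2$, be compact and convex, and let $u,x_1\in F$. Felzenszwalb, Klivans, and Paul [12] study, with $u$ as the origin, the iteration
$$x_{n+1}\in\operatorname{argmax}_{y\in F}\langle x_n-u,y\rangle. \tag{22}$$
They obtain convergence to a single point when $\Sigma(u)$ is finite.

**Corollary 6.2.** *For every $u\in F$ outside a set of Hausdorff dimension at most $d-2$, all sequences generated by (22) converge.*

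*Proof.* By [12, Thm. 1] and its proof, $\|x_n-u\|$ converges, and the cluster points form a connected subset of $\Sigma(u)$. If $u\notin E(F)$, this compact set is a singleton because (E2) fails. Now apply Theorem 3.2. □

## 7 Final Remarks

The two sides of the threshold $\alpha_n+\beta_n=1$ behave differently. Under the parameter conditions above, a deficit selects the nearest fixed point for every anchor in every Hilbert space. With a surplus, bounded iterates in $\mathbb R^d$ converge for all anchors outside a set of codimension at least two, whereas in infinite dimensions no choice of the anchor guarantees weak convergence from all starting points.

Two questions remain open. Theorem 3.2 bounds the dimension of $E(F)$, but we do not know whether this set has $\sigma$-finite $\mathcal H^{d-2}$-measure. Furthermore, Theorem 4.3 concerns generic residuals and says nothing about the particular choice $r_n=0$. It would be useful to know for which mappings, beyond the piecewise affine ones, the exact iteration converges to an extreme point from almost every starting point.
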